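# RATES OF CONVERGENCE OF POSTERIOR DISTRIBUTIONS AT ALMOST EVERY PARAMETER

Claude

*Autonomous unpublished manuscript*

Doob's theorem says that a posterior is consistent at prior-almost every parameter, but gives no rate. We show that the rate is determined by one quantity, the growth of the prior mass of Hellinger balls about the true density. The upper bound holds for every prior on every dominated i.i.d. model, with no entropy bound, sieve or Kullback–Leibler neighborhood. In regular models the condition is also necessary, no estimator does better, and the same quantity gives the Bayes risk of an arbitrary prior. For any metric loss, the posterior matches any estimator at almost every parameter, up to a factor $\log\log n$ in the sample size. This factor cannot be removed.

*Key words and phrases.* Bayes risk, Doob's theorem, pointwise rates, small ball probabilities, superefficiency.

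## 1. Introduction

Shen and Wasserman (2001) and Ghosal, Ghosh and van der Vaart (2000) bound the rate of convergence of a posterior under two hypotheses. The prior $\pi$ must charge small Kullback–Leibler neighborhoods of the true parameter $\theta$, and most of its mass must lie on a set of small entropy. Shen and Wasserman point to two matters that such theorems leave open. First, an upper bound does not say what the rate is (their Section 5). Second, a Bayes procedure is optimal on average, yet at a given $\theta$ another estimator may converge faster, and it is unclear how much of the parameter space this can affect (their Section 4.4).

We address both questions for an arbitrary prior, outside a set of prior probability zero. Let $B(\theta,r)$ be the closed Hellinger ball, and define

$$r_t(\theta)=\max\Big\{r\in\{1,\tfrac12,\tfrac14,\dots\}:\ \pi(B(\theta,2r))>e^{tr^2}\pi(B(\theta,r))\Big\},\tag{1.1}$$

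with $\max\emptyset=0$. This is the largest scale at which the prior can outweigh $t$ observations. Our main results are as follows.

1. In every dominated i.i.d. model, the posterior converges at rate $\varepsilon_n$ at almost every $\theta$ where $r_n(\theta)=O(\varepsilon_n)$. In regular models, neither the posterior nor any other procedure attains this rate on a further set of positive probability (Theorem 2).
2. In regular models the Bayes risk of every prior is $\int r_n^2\,d\pi$, up to constant factors in the risk and the sample size and a term of order $1/n$ (Theorem 1).
3. If the prior has no atoms and the true log-density has all moments, the best exponent $b$ in a rate $n^{-b}$ is almost everywhere equal to $1/(2+\kappa(\theta))$ (Theorem 3), where
$$\kappa(\theta)=\limsup_{r\to0}\frac{\log\log\{1/\pi(B(\theta,r))\}}{\log(1/r)}.\tag{1.2}$$
4. For any functional and any metric, the posterior does as well almost everywhere as any estimator based on $n/\log\log n$ observations, and this is sharp (Theorems 5 and 9).

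The null set is of the same kind as in Doob (1949). It cannot be removed, as the inconsistent posterior in Barron, Schervish and Wasserman (1999) shows. Our results therefore do not replace theorems about a specified $\theta$.

The closest earlier work is the following. Barron (1988) and Xing and Ranneby (2008) characterize exponential consistency, and Castillo (2008) proves lower bounds on rates, chiefly for Gaussian priors. Le Cam (1986, Section 16.6) sought bounds for the posterior in terms of the Hellinger metric alone, but the resulting rates are suboptimal. Kleijn (2021) describes this problem and gives bounds, averaged over the prior, that assume suitable tests. Ratios like the one in (1.1) occur in Ghosal, Ghosh and van der Vaart (2000). Baraud and Birgé (2020) and Baraud (2024) obtain rates from the prior mass of Hellinger balls by replacing the posterior with a robust substitute. Haussler and Opper (1997) bound cumulative Bayes risks from both sides, and Barron and Hengartner (1998) study superefficiency by information-theoretic methods.

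The usual proofs bound the denominator of Bayes' formula from below, and this is where Kullback–Leibler neighborhoods enter. We avoid that step. Draw $\theta$ from the prior, $Y^n$ from $P_\theta^n$, and $\eta$ from the posterior. With $M_n(A)=\int_A\prod_{i\le n}p_\eta(y_i)\,d\pi(\eta)$,

$$\mathbb P(\theta\in A,\ \eta\in A')=\int\frac{M_n(A)M_n(A')}{M_n(\Omega)}\,d\lambda^n\le\int\sqrt{M_n(A)M_n(A')}\,d\lambda^n.\tag{1.3}$$

The right side is controlled by the Hellinger metric. We localize this bound, prove a matching local bound for all estimators, and pass to individual parameters by martingale convergence.

Section 2 fixes notation. Section 3 contains the basic lemmas, and Section 4 the general results. Sections 5 and 6 treat regression and many normal means. Section 7 discusses the limits of the results, and two technical proofs are in the Appendix.

## 2. Notation

The observations $Y_1,Y_2,\dots$ are i.i.d. in a standard Borel space, and $Y^n=(Y_1,\dots,Y_n)$. The model $\Omega$ is a Borel set of densities with respect to a $\sigma$-finite measure $\lambda$. We identify $\eta\in\Omega$ with a jointly measurable version $p_\eta$ of its density. Let

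$$h^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \mathrm{KL}(p,q)=\int p\log\frac pq,\qquad \rho_\alpha(p,q)=\frac1\alpha\int p\Big[\Big(\frac pq\Big)^\alpha-1\Big].$$

The metric $h$ is separable and at most $\sqrt2$. The prior $\pi$ is any Borel probability on $\Omega$, and we discard the null set outside its support. Put

$$\varphi_\theta(r)=-\log\pi(B(\theta,r)).$$

A *dyadic* number is one of $1,\frac12,\frac14,\dots$. Thus $r_t(\theta)$ is the largest dyadic $r$ with $\varphi_\theta(r)-\varphi_\theta(2r)>tr^2$. It is nonincreasing in $t$.

We write $\mathbb P$ and $\mathbb E$ for the joint law in which $\theta\sim\pi$, and $P_\theta$ and $E_\theta$ for the law given $\theta$. The abbreviation "a.e." refers to $\pi$. An event has $\mathbb P$-probability one exactly when it has $P_\theta$-probability one for a.e. $\theta$.

An *estimator* $T_n$ is a density that depends on $Y^n$ and on an independent random variable $U$. It converges at rate $\varepsilon_n$ at $\theta$ if $h(T_n,\theta)=O_{P_\theta}(\varepsilon_n)$. A draw from the posterior is an estimator, and the posterior converges at rate $\varepsilon_n$ if this draw does. This is the definition of Shen and Wasserman (2001). The posterior converges *strongly* at rate $\varepsilon_n$ if, for some $K=K(\theta)$,

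$$\pi(B(\theta,K\varepsilon_n)\mid Y^n)\to1\qquad P_\theta\text{-a.s.}$$

A rate is *admissible* if $\varepsilon_n\downarrow0$, $n\varepsilon_n^2$ is nondecreasing, and $n\varepsilon_n^2\ge\log\log n$ for large $n$. Then $\varepsilon_n\le\sqrt2\,\varepsilon_{2n}$. Null sets may depend on the rate and on the estimators under discussion.

Call a Borel set $S\subset\Omega$ *regular* if, for some $\alpha\in(0,1]$ and $A<\infty$,

$$\rho_\alpha(\eta,\eta')\le A\,h^2(\eta,\eta')\qquad\text{for all }\eta,\eta'\in S.\tag{2.1}$$

The model is *$\sigma$-regular* if it is a countable union of regular sets. Examples are the normal means model, Gaussian regression in which each regression function is bounded, and any model in which each $\log(p_\eta/p_*)$ is bounded for some fixed density $p_*$. No bound uniform in $\eta$ is required. Regularity is used only for lower bounds.

The first lemma relates (1.1) to prior mass and to the number $N(r,S)$ of Hellinger balls of radius $r$ needed to cover $S$.

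**LEMMA 1.** *Let $\varepsilon_n$ be admissible, and consider the condition*

$$\pi(B(\theta,K\varepsilon_n))\ge e^{-Kn\varepsilon_n^2}\quad\text{for some }K\text{ and all }n.\tag{2.2}$$

(a) *Condition (2.2) implies $r_n(\theta)=O(\varepsilon_n)$. The converse holds if $n^{1-\delta}\varepsilon_n^2$ is nondecreasing for some $\delta\in(0,1)$.*

(b) *If $\log N(K\varepsilon_n,S)=O(n\varepsilon_n^2)$ for some $K$, then (2.2) holds at a.e. $\theta\in S$. Conversely, the set where (2.2) holds is a countable union of such sets $S$.*

The proof is in the Appendix.

## 3. Upper and lower bounds

The first bound assumes nothing about the model or the prior. It localizes the square root argument of Le Cam (1973), Birgé (1983) and Walker (2004).

**LEMMA 2.** *Let $S\subset\Omega$ be Borel, let $\eta$ be drawn from the posterior conditioned on $S$, and put $t=n/400$. For every $x>0$,*

$$\mathbb P\Big(\theta\in S,\ h(\theta,\eta)>\max\{32r_t(\theta),\,32r_t(\eta),\,x\}\Big)\le2e^{-nx^2/64}.$$

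PROOF. The posterior probability of $S$ is a.s. positive when $\theta\in S$, so $\eta$ is well defined on that event.

Let $A,A'\subset S$ lie in two Hellinger balls, taken in the space of all densities, whose distance is at least $\delta$. These balls are convex. Under the mixture $M_n(A)/\pi(A)$, the conditional density of an observation given its predecessors is a mixture of densities in $A$, so it stays in the first ball. The same holds for $A'$. The two conditional densities therefore have affinity at most $1-\delta^2/2$. Apply (1.3) with $M_n(S)$ in the denominator, and integrate out $y_n,\dots,y_1$ in turn. This gives

$$\mathbb P(\theta\in A,\ \eta\in A')\le\sqrt{\pi(A)\pi(A')}\;e^{-n\delta^2/2}.\tag{3.1}$$

Fix a dyadic $s$, and let $u=s/16$ and $G=\{\xi\in S:r_t(\xi)<u\}$. Choose a maximal family of points $\xi_j\in G$ with mutual distances greater than $2u$. It is countable, and we can partition $G$ into Borel cells $A_j\subset B(\xi_j,2u)$. Call $i$ and $j$ neighbors if $12u<h(\xi_i,\xi_j)\le36u$. If $\theta\in A_i$, $\eta\in A_j$ and $s<h(\theta,\eta)\le2s$, then $i$ and $j$ are neighbors.

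As $j$ ranges over the neighbors of $i$, the balls $B(\xi_j,u)$ are disjoint, and

$$B(\xi_j,u)\subset B(\xi_i,37u)\subset B(\xi_j,128u).$$

Since $\xi_j\in G$,

$$\log\frac{\pi(B(\xi_j,128u))}{\pi(B(\xi_j,u))}\le tu^2(1+4+\dots+4^6)\le14nu^2.$$

Hence $i$ has at most $e^{14nu^2}$ neighbors. For neighbors, (3.1) holds with $\delta=8u$. Using $\sqrt{ab}\le(a+b)/2$ and summing over pairs of neighbors, we obtain

$$\mathbb P\big(\theta,\eta\in G,\ s<h(\theta,\eta)\le2s\big)\le e^{14nu^2-32nu^2}\le e^{-ns^2/16}.$$

On the event in the lemma, the dyadic $s$ with $s<h(\theta,\eta)\le2s$ exceeds $x/2$, and both points lie in the corresponding $G$. With $v=e^{-nx^2/64}$, the probability of that event is thus at most $\min\{1,\sum_{j\ge0}v^{4^j}\}\le2v$. □

The next bound applies to all estimators. Changes of measure combined with small ball probabilities are familiar in lower bounds; see Kostina and Verdú (2013) and Chen, Guntuboyina and Zhang (2016). Here we center the new measure at a random point near $\theta$, which produces the ratio in (1.1).

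**LEMMA 3.** *Let $S\subset\Omega$ be Borel. For every estimator $T_n$ and every $x\ge n^{-1/2}$,*

$$\mathbb P\Big(\theta\in S,\ r_t(\theta)\ge x,\ h(T_n,\theta)\le r_t(\theta)/2\Big)\le4e^{-nx^2}+n\tau\tag{3.2}$$

*in each of the following cases.*

(i) *The set $S$ is regular, $\tau=0$ and $t=C_0n$, where $C_0\ge1$ depends only on the constants in (2.1).*

(ii) *For some density $p_*$ and some $L\ge\max(1,\log n)$, we have $\tau=\sup_{\eta\in S}P_\eta(p_\eta>e^Lp_*)$ and $t=1027Ln$.*

PROOF. In both cases there are $\alpha\in(0,1]$, $a<\infty$ and sets $F_\eta$ with $P_\eta(F_\eta^c)\le\tau$ that have the following property. If $r\ge n^{-1/2}$ and $V\subset S$ has diameter at most $6r$, some density $q$ satisfies

$$\int_{F_\eta}p_\eta\,(p_\eta/q)^\alpha\le1+ar^2\qquad\text{for all }\eta\in V.\tag{3.3}$$

In case (i), let $F_\eta$ be the whole sample space, let $q$ be any member of $V$, and take $a=36A$ and $C_0=1+(a+1)/\alpha$. In case (ii), the Appendix proves (3.3) with $F_\eta=\{p_\eta\le e^Lp_*\}$, $\alpha=1/(2L)$ and $a=512$. In both cases $t\ge n+(a+1)n/\alpha$.

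Fix a dyadic $r\ge x$. Given $\theta$, draw $\xi$ from $\pi$ conditioned on $B(\theta,2r)$, independently of $(U,Y^n)$. Partition $\Omega$ into countably many Borel cells of diameter at most $2r$. The points of $S$ within $2r$ of the cell of $\xi$ form a set $V$ of diameter at most $6r$. Let $q_\xi$ be the corresponding density in (3.3), and put

$$\Lambda=\prod_{i\le n}\frac{p_\theta(Y_i)}{q_\xi(Y_i)},\qquad w=\frac{(a+1)nr^2}{\alpha}.$$

Let $F$ be the event that $\theta\in S$ and $Y_1,\dots,Y_n\in F_\theta$. By Markov's inequality and (3.3),

$$\mathbb P(F,\ \Lambda>e^w)\le e^{anr^2-\alpha w}=e^{-nr^2}.$$

Where $\Lambda\le e^w$ and $r_t(\theta)=r$, the density of $(\theta,\xi,Y^n)$ with respect to $\pi\times\pi\times\lambda^n$ is at most

$$\frac{e^w\prod_iq_\xi(y_i)}{\pi(B(\theta,2r))}\le e^{-nr^2}\,\frac{\prod_iq_\xi(y_i)}{\pi(B(\theta,r))}.$$

If $\theta\in B(T_n,r/2)$, then $B(\theta,r)\supset B(T_n,r/2)$. Therefore, for every value of $(U,Y^n)$,

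$$\int_{B(T_n,r/2)}\frac{d\pi(\theta)}{\pi(B(\theta,r))}\le1.$$

Integrating first over $\theta$ and then over the other variables, we conclude that

$$\mathbb P\big(F,\ r_t(\theta)=r,\ h(T_n,\theta)\le r/2\big)\le2e^{-nr^2}.$$

Sum over dyadic $r\ge x$, and add $\mathbb P(\theta\in S,F^c)\le n\tau$. □

The last lemma is a form of the martingale arguments of Doob (1949) and Blackwell and Dubins (1962).

**LEMMA 4.** *Let $C_n\subset\Omega$ be jointly measurable random sets that depend on $(U,Y^n)$. On the event that $\theta\in C_n$ for all large $n$, we have $\pi(C_n\mid Y^n)\to1$, $\mathbb P$-a.s.*

PROOF. By the strong law, $\theta$ is a.s. a measurable function of $Y_1,Y_2,\dots$. Hence $E_N=\bigcap_{n\ge N}\{\theta\in C_n\}$ is determined by $U$ and the observations. For $n\ge N$, Lévy's zero–one law gives

$$\pi(C_n\mid Y^n)\ge\mathbb P(E_N\mid U,Y^n)\to1_{E_N}\quad\text{a.s.}$$

Take the union over $N$. □

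## 4. General results

### 4.1. *The Bayes risk*

**THEOREM 1.** *For every model, prior and sample size, a posterior draw $\eta$ satisfies*

$$\mathbb E\,h^2(\theta,\eta)\le2048\int r_{n/400}^2\,d\pi+\frac{128}n.$$

*If $\Omega$ is regular, every estimator satisfies*

$$\mathbb E\,h^2(T_n,\theta)\ge\frac14\int r_{C_0n}^2\,d\pi-\frac1n,$$

*where $C_0$ does not depend on the prior.*

PROOF. For the first bound, integrate Lemma 2 with $S=\Omega$, noting that $\eta$ has marginal law $\pi$. For the second, let $t=C_0n$. By Lemma 3,

$$\mathbb E\big[r_t^2(\theta);\ h(T_n,\theta)\le r_t(\theta)/2\big]\le\frac1n+\int_{1/n}^\infty4e^{-nv}\,dv\le\frac3n.$$

On the complementary event, $h^2(T_n,\theta)\ge r_t^2(\theta)/4$. □

### 4.2. *Pointwise rates*

**THEOREM 2.** *Let $\varepsilon_n$ be admissible.*

(a) *In every model, the posterior converges strongly at rate $\varepsilon_n$ at a.e. $\theta$ for which $r_n(\theta)=O(\varepsilon_n)$.*

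(b) *Let the model be $\sigma$-regular and let $T_n$ be any estimators. Then $r_n(\theta)=O(\varepsilon_n)$ at a.e. $\theta$ at which $T_n$ converges at rate $\varepsilon_n$.*

*Consequently, in a $\sigma$-regular model and at a.e. $\theta$, the posterior converges at rate $\varepsilon_n$ if and only if $r_n(\theta)=O(\varepsilon_n)$, and the convergence is then strong.*

PROOF. (a) Since $\varepsilon_n\le\sqrt2\,\varepsilon_{2n}$, the set in question is the union over integers $K\ge1$ of

$$S_K=\{\theta:r_{n/400}(\theta)\le K\varepsilon_n\text{ for all }n\}.\tag{4.1}$$

Fix $K$. At sample size $n=2^k$, let $\eta_k$ be a draw from the posterior conditioned on $S_K$. By Lemma 2, for large $k$,

$$\mathbb P\big(\theta\in S_K,\ h(\theta,\eta_k)>32K\varepsilon_n\big)\le2e^{-16n\varepsilon_n^2}\le2(k\log2)^{-16}.$$

For $2^k\le n<2^{k+1}$, put $C_n=B(\eta_k,32K\varepsilon_{2^k})$. By the Borel–Cantelli lemma, a.s. on $\{\theta\in S_K\}$ we have $\theta\in C_n$ for all large $n$. In that case $C_n\subset B(\theta,64\sqrt2K\varepsilon_n)$, and Lemma 4 gives the result.

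(b) It suffices to consider $\theta$ in one regular set $S$. With $x=2\varepsilon_n$, the right side of (3.2) is summable along $n=2^k$. By Fubini's theorem, for a.e. $\theta\in S$,

$$1\{r_{C_0n}(\theta)\ge2\varepsilon_n\}\;P_\theta\big(h(T_n,\theta)\le r_{C_0n}(\theta)/2\big)\to0\quad\text{along }n=2^k.$$

Suppose that $T_n$ converges at rate $\varepsilon_n$ at such a $\theta$. If $r_{C_0n}(\theta)/\varepsilon_n$ were unbounded along $n=2^k$, the displayed expression would tend to one along a subsequence. So the ratio is bounded. Monotonicity of $r_t$ and admissibility then give $r_n(\theta)=O(\varepsilon_n)$.

For the last claim, apply (b) to a posterior draw. □

REMARK. By Lemma 1, either prior mass alone or entropy alone implies convergence almost everywhere. Consider, for example, a Dirichlet mixture of any family of kernels whose Hellinger covering numbers are polynomial in $1/r$. The tail sums of the stick-breaking weights a.s. decay geometrically. Hence the prior is carried by countably many sets of entropy $O(\log^2(1/r))$, and the posterior converges at rate $n^{-1/2}\log n$ at a.e. $\theta$. The kernels need not be smooth or have a common support.

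The exponent of the rate can be identified without regularity. Fix a density $p_*$. Let $\Omega_*$ be the set of $\theta$ such that $\pi(\{\theta\})=0$ and

$$\int p_\theta\,[\log^+(p_\theta/p_*)]^k<\infty\qquad\text{for every }k.\tag{4.2}$$

Condition (4.2) holds, for instance, if $\rho_\alpha(p_\theta,p_*)<\infty$ for some $\alpha>0$.

**THEOREM 3.** *In every model, at a.e. $\theta\in\Omega_*$, the posterior converges at rate $n^{-b}$ for every $b<1/(2+\kappa(\theta))$ and for no $b>1/(2+\kappa(\theta))$. The second statement also holds for any given estimators $T_n$.*

PROOF. If $0<b<1/(2+\kappa(\theta))$, then (2.2) holds with $\varepsilon_n=n^{-b}$. The first statement follows from Theorem 2(a), applied to all rational $b$.

Now fix rational $b\in(0,1/2)$ and $\delta>0$, and an integer $k\ge3/\delta$. Let $S$ be a set on which the $k$th moment in (4.2) is bounded; countably many such sets cover $\Omega_*$. Apply Lemma 3(ii) with $L=n^\delta$ and $x=n^{-b}$. Then $\tau=O(n^{-3})$, so the right side of (3.2) is summable. As in the proof of Theorem 2(b), at a.e. $\theta\in S$ where $T_n$ has rate $n^{-b}$,

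$$r_{1027n^{1+\delta}}(\theta)=O(n^{-b}).$$

Thus $r_n(\theta)=O(n^{-b'})$ with $b'=b/(1+\delta)$, and Lemma 1(a) gives $\kappa(\theta)\le1/b'-2$. Letting $\delta\to0$ shows that $b\le1/(2+\kappa(\theta))$. This settles the case $\kappa(\theta)>0$.

It remains to exclude rational $b>1/2$. Let $V_K$ be the set of $\theta$ with $P_\theta(h(T_n,\theta)\le Kn^{-b})\ge3/4$ for all $n\ge K$. Suppose that two points of $V_K$ are at a small distance $r>0$, and let $n=\lfloor1/(16r^2)\rfloor$. The two laws of $Y^n$ are within $\sqrt n\,r\le1/4$ in total variation, so the two events of probability $3/4$ intersect. Hence $r\le2Kn^{-b}$, which is false for small $r$. So $V_K$ is separated, and therefore countable. Its intersection with $\Omega_*$ is null. □

REMARK. No finite number of moments suffices in (4.2). For $j\ge1$, let $P_\theta$ put mass $2^{-j}$ on the point $(j,\theta_j)$. Under the prior, let the $\theta_j$ be independent and uniform on $\{1,\dots,N_j\}$, with $N_j=\lceil\exp(2^{j/(k+1)})\rceil$. With $p_*(j,l)=2^{-j}/N_j$, the $k$th moment is finite and $\kappa(\theta)\ge2/(k+1)$. Yet a posterior draw agrees with $\theta$ in every observed coordinate, so

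$$E_\theta h^2(\theta,\eta)\le2\sum_j2^{-j}(1-2^{-j})^n=O(1/n).$$

Next we let the rate depend on $\theta$. Put

$$\varepsilon_n(\theta)=\min\{r\ge0:\varphi_\theta(r)\le nr^2\}.$$

Call $\theta$ *self-similar* if, for some integer $a\ge1$,

$$\varphi_\theta(r/2)\le a\{1+\varphi_\theta(r)\}\ \text{ for }r>0,\qquad\varphi_\theta(2^{-a}r)\ge2\varphi_\theta(r)\ge2\ \text{ for }0<r\le1/a.\tag{4.3}$$

This holds if $\varphi_\theta(r)\asymp r^{-u}\log^v(1/r)$ as $r\to0$, where $u>0$ and $v$ may depend on $\theta$.

**THEOREM 4.** *For a.e. self-similar $\theta$ there are constants $0<c<C<\infty$ such that the following hold $P_\theta$-a.s.*

(a) *In every model, $\pi(B(\theta,C\varepsilon_n(\theta))\mid Y^n)\to1$.*

(b) *In a $\sigma$-regular model, $\pi(B(\theta,c\varepsilon_n(\theta))\mid Y^n)\to0$. Moreover, any given estimators satisfy $h(T_n,\theta)>c\varepsilon_n(\theta)$ for all large $n$.*

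(c) *In a $\sigma$-regular model, if given credible balls $B(T_n,R_n)$ have posterior probability bounded away from zero, then $\theta\in B(T_n,CR_n)$ for all large $n$.*

PROOF. Let $S$ be the set where (4.3) holds with a fixed $a$. For (b) and (c), intersect it with a regular set. All constants below are uniform on $S$. Iterating (4.3) bounds $\varphi_\theta(r)$ above and below by positive powers of $1/r$ for small $r$. Hence, uniformly on $S$, we have $\varepsilon_n(\theta)\to0$ and $x_n=o(\varepsilon_n(\theta))$, where $x_n=12\sqrt{(\log n)/n}$.

(a) Call $\theta$ and $\eta$ *close* if $h=h(\theta,\eta)$ satisfies

$$h\le\max\{32r_{n/400}(\theta),\,32r_{n/400}(\eta),\,x_n\}.$$

We claim that, for large $n$, close points of $S$ satisfy

$$h\le C_1\min\{\varepsilon_n(\theta),\varepsilon_n(\eta)\}.\tag{4.4}$$

By symmetry it suffices to bound $h$ by $C_1\varepsilon_n(\theta)$, and we may assume that $h>\varepsilon_n(\theta)>x_n$. One of the two points, say $\zeta$, then has $r_{n/400}(\zeta)\ge h/32$. Using (4.3) and $B(\theta,h)\subset B(\zeta,2h)$, we get

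$$\frac{nh^2}{400\cdot32^2}\le\varphi_\zeta(h/32)\le C_2\{1+\varphi_\zeta(2h)\}\le C_2\{1+\varphi_\theta(h)\}\le C_2\{1+n\varepsilon_n^2(\theta)\}.$$

This proves (4.4). By Lemma 2, the posterior probability of the points not close to $\theta$ has summable expectation, so it tends to zero a.s. By Lemma 4, $\pi(S\mid Y^n)\to1$ a.s. on $\{\theta\in S\}$. This gives (a).

(b) Let $r$ be the largest dyadic number strictly below $\varepsilon_n(\theta)/\sqrt{aC_0}$. For large $n$,

$$\varphi_\theta(2^{-a}r)-\varphi_\theta(r)\ge\varphi_\theta(r)\ge n\varepsilon_n^2(\theta)>aC_0nr^2.$$

The left side is a sum of $a$ dyadic increments, so one of them exceeds $C_0nr^2$. Hence $r_{C_0n}(\theta)\ge2^{-a}r\ge2c\varepsilon_n(\theta)$ for some $c>0$. Lemma 3 now gives

$$\mathbb P\big(\theta\in S,\ h(T_n,\theta)\le c\varepsilon_n(\theta)\big)\le4e^{-nx_n^2}$$

for large $n$, and this is summable. The claim about estimators follows. Taking $T_n$ to be a posterior draw gives the claim about the posterior.

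(c) Work on the event $\{\theta\in S\}$. By (b) and Lemma 4, the set $\{\eta\in S:h(T_n,\eta)>c\varepsilon_n(\eta)\}$ has posterior probability tending to one. So for large $n$ the credible ball contains a point $\eta$ of this set that is close to $\theta$. Then $R_n>c\varepsilon_n(\eta)$, and (4.4) gives $h(T_n,\theta)\le(1+C_1/c)R_n$. □

REMARK. Cox (1993) showed that credible balls without inflation can fail to cover at a.e. $\theta$. Szabó, van der Vaart and van Zanten (2015) proved coverage of inflated balls for a family of Gaussian priors, under a similar regularity condition on $\theta$. Part (c) is an almost everywhere version for arbitrary priors.

### 4.3. *Other losses*

Let $\psi$ be a Borel map from $\Omega$ to a separable metric space with metric $d$. It may be a functional, a derivative or a mixing distribution, for example. In this subsection $T_n$ estimates $\psi(\theta)$.

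**THEOREM 5.** *Let $\varepsilon_n$ be positive and nonincreasing with $\varepsilon_n=O(\varepsilon_{2n})$, and let $m(n)=\lfloor n/\log\log n\rfloor$. In every model, for a.e. $\theta$ at which $d(T_n,\psi(\theta))=O_{P_\theta}(\varepsilon_n)$, there is a $C$ such that*

$$\pi\big(\eta:d(\psi(\eta),\psi(\theta))\le C\varepsilon_{m(n)}\mid Y^n\big)\to1\qquad P_\theta\text{-a.s.}$$

PROOF. We use the majority device of Nemirovsky and Yudin (1983). Each $\theta$ in question satisfies, for some integer $K$,

$$P_\theta\big(d(T_n,\psi(\theta))>K\varepsilon_n\big)\le1/400\qquad\text{for all }n\ge K.\tag{4.5}$$

Fix $K$. For $2^k\le n<2^{k+1}$, form $b=\lceil\log k\rceil$ disjoint blocks of size $m=\lfloor2^k/b\rfloor$ from the first $2^k$ observations. Compute $T_m$ independently on each block. Let $C_n$ be the set of $\eta$ such that more than half of these estimates lie within $K\varepsilon_m$ of $\psi(\eta)$. Two majorities intersect, so $\psi(C_n)$ has diameter at most $2K\varepsilon_m=O(\varepsilon_{m(n)})$.

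The set $C_n$ depends on $n$ only through $k$. Under (4.5), for large $k$, it misses $\theta$ with probability at most $2^b400^{-b/2}\le k^{-2}$. So a.s. it contains $\theta$ for all large $n$, and Lemma 4 applies. □

### 4.4. *Bayes estimates*

Let $\hat p_n=\int p_\eta\,d\pi(\eta\mid Y^n)$ be the predictive density, which is the Bayes estimate for Kullback–Leibler loss. Shen and Wasserman (2001, Section 4.4) consider parameters at which the ratio of a competitor's risk to that of the Bayes estimate tends to zero. Part (b) below shows that, for this loss and apart from atoms, even a constant factor can be gained only on a null set. It extends the principle behind the superefficiency theorems of Le Cam (1953) and Barron and Hengartner (1998) to all models and priors.

**THEOREM 6.** (a) *Let $\varepsilon_n$ be admissible with $n\varepsilon_n^2\ge\log n$. At a.e. $\theta$ with $r_n(\theta)=O(\varepsilon_n)$, there are a constant $C$ and a summable sequence $\delta_n$ such that*

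$$E_\theta h^2(p_\theta,\hat p_n)\le C\varepsilon_n^2+\delta_n.$$

(b) *Let $T_n$ be any estimators and let $0<c<1$. The set of $\theta$ such that $\pi(\{\theta\})=0$ and*

$$E_\theta\mathrm{KL}(p_\theta,T_n)\le c\,E_\theta\mathrm{KL}(p_\theta,\hat p_n)<\infty\quad\text{for all large }n\tag{4.6}$$

*has prior probability zero.*

PROOF. If $\pi(S)>0$, let $\mathbb E_S$ and $\hat p_n^S$ refer to the prior conditioned on $S$. The chain rule and $M_n(S)\le M_n(\Omega)$ give

$$\sum_nv_n\le\log\frac1{\pi(S)},\qquad\text{where }v_n=\mathbb E_S\mathrm{KL}(\hat p_n^S,\hat p_n).\tag{4.7}$$

(a) Take $S=S_K$ from (4.1). Let $W_n$ be the probability of $B(\theta,32K\varepsilon_n)^c$ under the posterior conditioned on $S$. By convexity and $h^2\le\mathrm{KL}$,

$$h^2(p_\theta,\hat p_n)\le2(32K\varepsilon_n)^2+4W_n+2\,\mathrm{KL}(\hat p_n^S,\hat p_n).$$

The last two terms have summable $\mathbb E_S$-expectations, by Lemma 2 and (4.7). Apply Fubini's theorem.

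(b) Otherwise there are an $N$ and a set $S$ of positive probability, containing no atoms, on which (4.6) holds for all $n\ge N$. Remove from $S$ a set of probability at most $2^{-n-2}\pi(S)$ for each $n\ge N$, so that each risk in (4.6) is bounded on what remains.

Put $u_n=\mathbb E_S\mathrm{KL}(p_\theta,\hat p_n^S)$. Every estimator $q_n$ satisfies

$$\mathbb E_S\mathrm{KL}(p_\theta,q_n)=u_n+\mathbb E_S\mathrm{KL}(\hat p_n^S,q_n).$$

Applying this to $T_n$ and to $\hat p_n$ gives $u_n\le c(u_n+v_n)<\infty$. By (4.7), $\sum_{n\ge N}u_n<\infty$.

This sum is the conditional mutual information between $\theta$ and the whole sequence of observations, given $Y^N$. The sequence determines $\theta$, so the sum is at least the conditional entropy of every finite partition of $S$ given $Y^N$. These entropies are unbounded, because the posterior is absolutely continuous with respect to the prior and so has no atoms in $S$. This is a contradiction. □

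## 5. Example 1: Regression

Let $Y_i=\eta(X_i)+e_i$, with $X_i$ uniform on $[0,1]$ and independent of $e_i$, and write $Z^n$ for the $n$ pairs. Let $\eta=\sum_j\eta_j\psi_j$ for a uniformly bounded orthonormal basis. Take independent $\eta_j\sim N(0,j^{-2\sigma-1})$, and let $\gamma$ be this prior conditioned on

$$\Omega_M=\Big\{\eta:\sum_j\eta_j^2j^{2p}<M\Big\},\qquad\sigma>p\ge1.$$

The functions in $\Omega_M$ are uniformly bounded. Shen and Wasserman conjectured that this prior gives suboptimal rates. We show that any such loss is confined to a null set. We also treat uniform errors, for which every Kullback–Leibler neighborhood has prior probability zero.

**THEOREM 7.** *The following hold for $\gamma$-a.e. $\theta$.*

(a) *If the errors are $N(0,1)$, there are $0<c<C$ such that, a.s.,*

$$\gamma\big(cn^{-\sigma/(2\sigma+1)}\le\|\eta-\theta\|_2\le Cn^{-\sigma/(2\sigma+1)}\mid Z^n\big)\to1.$$

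*No given estimator converges faster.*

(b) *If the errors are uniform on $[-\frac12,\frac12]$, the posterior converges in $L_1$ at rate $n^{-\sigma/(\sigma+1)}$. Neither the posterior nor any given estimator attains a larger exponent.*

PROOF. We first show that, for $q=1,2$ and a.e. $\theta$,

$$-\log\gamma(\|\eta-\theta\|_q\le r)\asymp r^{-1/\sigma}\qquad\text{as }r\to0.\tag{5.1}$$

By the strong law, a.e. $\theta$ lies in one of the sets

$$H_K=\Big\{\eta:\sum_{2^l\le j<2^{l+1}}\eta_j^2\le K4^{-l\sigma}\text{ for all }l\ge0\Big\}.$$

Cover block $l\le J$ to accuracy $2^{-J\sigma+l-J}$, and set the other blocks to zero. The total error is $O(2^{-J\sigma})$, and the entropy is $O(\sum_{l\le J}2^l(J-l+1))=O(2^J)$. So the $L_2$ entropy of $H_K$ is $O(r^{-1/\sigma})$. With normal errors, $h\asymp\|\cdot\|_2$ on $\Omega_M$. Lemma 1(b) therefore gives the upper bound in (5.1) for $q=2$, and hence for $q=1$.

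For the lower bound it suffices to take $q=1$. Under the unconditioned prior, let $W=\sum_{j>k}\eta_j\psi_j$. The variance of $W(x)$ is $O(k^{-2\sigma})$ uniformly in $x$, and its integral is of exact order $k^{-2\sigma}$. Hence $E\|W\|_1\ge2c_1k^{-\sigma}$ for some $c_1>0$. As a function of the standardized coefficients, $\|W\|_1$ has Lipschitz constant at most $k^{-\sigma-1/2}$. Anderson's inequality and Gaussian concentration give

$$\gamma(\|\eta-\theta\|_1\le c_1k^{-\sigma})\le C_1\Pr(\|W\|_1\le c_1k^{-\sigma})\le C_1e^{-c_2k}.$$

This proves (5.1).

With normal errors, $\rho_1(\theta,\eta)=\int(e^{(\theta-\eta)^2}-1)\,dx$, so $\Omega_M$ is regular. Part (a) follows from Theorem 4.

With uniform errors, $h^2(\theta,\eta)=2\int\min(|\theta-\eta|,1)\,dx\asymp\|\theta-\eta\|_1$. Thus $\varphi_\theta(r)\asymp r^{-2/\sigma}$, and Theorem 4(a) gives the rate. Condition (4.2) holds with $p_*$ uniform on a large rectangle, so Theorem 3 shows that the exponent is exact.

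In both cases the lower bounds extend to estimators of the regression function, since these can be replaced by nearly closest points of $\Omega_M$. □

## 6. Example 2: Many normal means

Let the observations be i.i.d. $N(\eta,I)$ sequences with $\eta\in\ell_2$. Their average is sufficient, so this is the usual sequence model with noise level $n^{-1/2}$. Here

$$h^2=2\big(1-e^{-\|\eta-\theta\|^2/8}\big),\qquad\rho_1=e^{\|\eta-\theta\|^2}-1,$$

so bounded sets are regular.

For the Gaussian prior with variances $j^{-2\sigma-1}$, Shen and Wasserman (2001, Theorem 6) exhibit a continuum of pointwise rates slower than $n^{-\sigma/(2\sigma+1)}$. Together these occur on a null set. In fact, the typical rate is the same for every log-concave prior with this spectrum, whether or not its coordinates are independent.

We use two facts about an isotropic log-concave vector $X$ in $\mathbb R^k$. For a universal constant $C_1$, all $y$ and all $u>0$,

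$$\Pr(\|X\|\ge C_1\sqrt k)\le e^{-\sqrt k},\qquad\Pr(\|X-y\|\le u\sqrt k)\le(C_1u)^k.\tag{6.1}$$

The first is due to Paouris (2006). The second is Corollary 3 of Bizeul (2025), and is equivalent to the slicing theorem of Klartag and Lehec (2024).

**THEOREM 8.** *Let $\pi$ be log-concave on $\ell_2$, with covariance eigenvalues $\lambda_j\asymp j^{-2\sigma-1}$ for some $\sigma>0$. Then all conclusions of Theorem 4 hold at a.e. $\theta$, with $\varepsilon_n(\theta)\asymp n^{-\sigma/(2\sigma+1)}$.*

PROOF. Center the prior and use the eigenvectors as coordinates, with the eigenvalues in decreasing order. Apply the first bound in (6.1) to each standardized dyadic block. By the Borel–Cantelli lemma, a.e. $\theta$ lies in some $H_K$. Lemma 1(b) then gives $\varphi_\theta(r)=O(r^{-1/\sigma})$ a.e.

The second bound, applied to the first $k$ standardized coordinates, gives

$$\pi\big(\|\eta-\theta\|\le\sqrt{k\lambda_k}/(eC_1)\big)\le e^{-k}.$$

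Hence $\varphi_\theta(r)\asymp r^{-1/\sigma}$ a.e., and Theorem 4 applies. □

A single normal mean is enough to show that Theorem 5 is sharp. The sample mean converges at rate $n^{-1/2}$ everywhere, and the posterior can fail to do so almost everywhere.

**THEOREM 9.** *Let $Y_i\sim N(\theta,1)$. Let $\pi$ be the law of $\sum_{k\ge2}4^{-k}\xi_k$, where the $\xi_k$ are independent Bernoulli variables with means $1/k$. For a.e. $\theta$ there is a sequence of sample sizes along which*

$$\pi\Big(|\eta-\theta|\le\tfrac13\sqrt{(\log\log n)/n}\ \Big|\ Y^n\Big)\to0\qquad\text{in }P_\theta\text{-probability}.$$

PROOF. Almost every $\theta$ has $\xi_k=1$ for infinitely many $k$. For such a $k$, put $a=4^{-k}$ and $n=\lfloor(\log k)/(2a^2)\rfloor$. Let $A$ be the set of $\eta$ whose digits agree with those of $\theta$ through place $k$. Points of $A$ lie within $a/3$ of $\theta$, and all other points of the support lie at least $2a/3$ away.

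The map $\eta\mapsto\eta-a$ changes the $k$th digit to zero, so it multiplies prior mass on $A$ by $k-1$. Since $na^2\to\infty$, we have $|\bar Y-\theta|\le a/6$ with probability tending to one. On that event, the log-likelihood ratio of $\eta\in A$ against $\eta-a$ is

$$na(\bar Y-\eta)+na^2/2\le na^2\le\tfrac12\log k.$$

Hence $\pi(A\mid Y^n)\le\sqrt k/(k-1)\to0$. Finally, $\log\log n/\log k\to1$, so $2a/3>\frac13\sqrt{(\log\log n)/n}$ for large $k$. □

## 7. Discussion

At a specified parameter, prior mass and entropy are separate requirements. At almost every parameter they are the same requirement, and Kullback–Leibler neighborhoods are not needed for convergence. In regular models, a slow posterior on a set of positive prior probability cannot be blamed on Bayes' rule, since every other procedure is equally slow on almost all of that set.

The results have three limits. The exceptional set is not identified, and it may contain parameters of interest, such as those in Theorem 6 of Shen and Wasserman. The converses need some condition on the model, as the remark after Theorem 3 shows. Finally, for losses other than Hellinger distance, Theorem 5 shows that the posterior nearly attains the best available rate, but it does not express that rate in terms of the prior.

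## APPENDIX: TECHNICAL PROOFS

PROOF OF LEMMA 1. (a) Assume (2.2) with $K\ge1$. For $r\ge K\varepsilon_n$,

$$\varphi_\theta(r)-\varphi_\theta(2r)\le Kn\varepsilon_n^2\le nr^2,$$

so $r_n(\theta)\le K\varepsilon_n$.

Conversely, suppose that $r_m(\theta)\le K\varepsilon_m$ for all $m$. For dyadic $r>K\varepsilon_n$, let $m\le n$ be the least integer with $K\varepsilon_m<r$. Then $\varphi_\theta(r)-\varphi_\theta(2r)\le mr^2$. If $m>1$, then $r\le K\varepsilon_{m-1}\le\sqrt2K\varepsilon_m$. Since $m^{1-\delta}\varepsilon_m^2\le n^{1-\delta}\varepsilon_n^2$, in all cases

$$m\le1+n\big(\sqrt2K\varepsilon_n/r\big)^{2/(1-\delta)}.$$

Sum the increments over dyadic $r>K\varepsilon_n$, using $\varphi_\theta(2)=0$. Both resulting series are geometric, so $\varphi_\theta(2K\varepsilon_n)=O(n\varepsilon_n^2)$.

(b) Cover $S$ by $N=N(K\varepsilon_n,S)$ balls of radius $K\varepsilon_n$. Those of mass below $e^{-2n\varepsilon_n^2}/N$ have total mass at most $(\log n)^{-2}$ for large $n$, which is summable along $n=2^k$. So a.e. $\theta\in S$ satisfies

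$$\pi(B(\theta,2K\varepsilon_n))\ge e^{-2n\varepsilon_n^2}/N$$

for all large $n=2^k$. For other $n$, use the next power of two. Enlarging $K$ gives (2.2).

Conversely, the set where (2.2) holds with a given $K$ contains at most $e^{Kn\varepsilon_n^2}$ points at mutual distances greater than $2K\varepsilon_n$, because the balls of radius $K\varepsilon_n$ about such points are disjoint. □

PROOF OF (3.3) IN CASE (ii). We mix with a reference density, as in Yang and Barron (1999). The estimate is a variant of one in Wong and Shen (1995).

Choose $\eta_0\in V$ and let $q=(1-1/n)p_{\eta_0}+p_*/n$. For $\eta\in V$, write $p=p_\eta$ and $F=F_\eta$. Then $h=h(p,q)\le6r+\sqrt{2/n}\le8r$. On $F$, the ratio $z=p/q$ is at most $ne^L\le e^{1/\alpha}$, where $\alpha=1/(2L)\le1/2$.

For $0\le z\le e^{1/\alpha}$,

$$z^{1+\alpha}-z-\alpha(z-1)\le7(\sqrt z-1)^2.\tag{A.1}$$

Indeed, $z^\alpha\le1+\alpha(z-1)$ bounds the left side by $\alpha(z-1)^2$, which suffices for $z\le4$. For $z\ge4$, the left side is at most $(e-1)z\le4(e-1)(\sqrt z-1)^2$.

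Let $P$ and $Q$ have densities $p$ and $q$. Integrating (A.1) against $q$ over $F$ gives

$$\int_Fp\,(p/q)^\alpha\le1-P(F^c)+\alpha\{Q(F^c)-P(F^c)\}+7h^2.$$

Since $Q(F^c)\le2P(F^c)+2h^2$, the right side is at most $1+8h^2\le1+512r^2$. □
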